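# Merged and Lifted Cover Inequalities that Asymptotically Close the Gap of Random Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much lifting or merging a cover inequality needs in order to close almost all of the integrality gap of a random knapsack problem. The problem has one constraint, $n$ binary variables, independent uniform weights in $[0,1]$, uncorrelated or weakly correlated uniform profits, and a capacity equal to a fixed fraction of the total weight. For every fixed $\varepsilon>0$, the following statements hold with probability tending to one. A single sequentially lifted cover inequality closes a fraction $1-\varepsilon$ of the gap. It can be computed in polynomial time and uses $O(\ln n/\ln\ln n)$ rounds of up and down lifting. All such inequalities with $o(\ln n/\ln\ln n)$ rounds together close a vanishing fraction. Merged knapsack cover inequalities have a sharp threshold. One inequality with $(2+\varepsilon)\log_2\ln n$ merging coefficients closes a fraction $1-\varepsilon$, while all inequalities with at most $(2-\varepsilon)\log_2\ln n$ merging coefficients together close a vanishing fraction.

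**Keywords:** integer programming; cover inequalities; sequential lifting; inequality merging; random knapsack problems; integrality gap

**AMS Subject Classification:** 90C10; 90C27; 90C57; 60C05

## 1. Introduction

Cover inequalities are among the standard cutting planes of integer programming, and many techniques exist to strengthen them. These techniques are usually compared through experiments, often on random instances. This paper compares two of them, sequential lifting and inequality merging, by proof.

A knapsack problem (KP) maximizes $c^Tx$ over $P_{KP}=\{x\in\{0,1\}^n:a^Tx\le b\}$. Let $N=\{1,\dots,n\}$ and $P^{LR}=\{x\in[0,1]^n:a^Tx\le b\}$. Write $z^{KP*}$ and $z^{LR*}$ for the optimal values over $P_{KP}$ and $P^{LR}$. If a family of valid inequalities lowers the value of the relaxation to $z'$, then it *closes the fraction* $(z^{LR*}-z')/(z^{LR*}-z^{KP*})$ of the gap. For a vector $u$ and a set $S$, let $u(S)=\sum_{j\in S}u_j$.

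A set $C$ with $a(C)>b$ is a cover and gives the inequality $\sum_{j\in C}x_j\le|C|-1$ [1–3]. A *sequentially lifted cover inequality* [4, 5] starts on a face. The variables outside a set $C$ with $|C|\ge2$ are fixed at binary values $\tilde x_j$, so that $C$ is a minimal cover for the remaining capacity. They are then released one at a time. Releasing $x_j$ adds the term $\alpha_j|x_j-\tilde x_j|$ to the left-hand side, with the largest $\alpha_j$ that is valid on the enlarged face. As usual, that face must contain a feasible point with $x_j\ne\tilde x_j$. The resulting inequality has integer coefficients and defines a facet.

A variable is *up lifted* if $\tilde x_j=0$ and *down lifted* if $\tilde x_j=1$. A *round* is a maximal run of variables lifted in the same direction. The well-known scheme of Gu, Nemhauser, and Savelsbergh [6] uses at most three rounds.

Vitor and Easton [7] strengthen a cover in another way. They add to it a multiple of a portion of the knapsack constraint, and they propose the lifting of whole inequalities as a research direction. Merging $k$ portions gives a *$k$-merged knapsack cover inequality*, defined here as any valid inequality

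$$\sum_{j\in C\setminus M}x_j+\sum_{i=1}^k\alpha^{(i)}\sum_{j\in M_i}a_jx_j\le|C|-1.\tag{1}$$

The set $C$ is a minimal cover, $M_1,\dots,M_k\subseteq N$ are disjoint with union $M$, and $\alpha^{(i)}\ge0$. The approximate and exact inequalities of [7] have $k=1$.

The *random KP* of this paper is the one-constraint, continuous form of the generator of Chu and Beasley [8] used in [7]. Fix $\theta\ge0$ and $\delta\in(0,1)$. Let all $a_j$ and $\gamma_j$ be independent and uniform on $[0,1]$, and set

$$c_j=\theta a_j+\gamma_j,\qquad b=\delta\,a(N).$$

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

For uncorrelated profits, the gap has order $(\ln n)^2/n$ [9, 10]. Related bounds exist for several constraints [11–13], and they imply that branch and bound trees have polynomial size [14]. These papers do not measure the effect of cuts. Two well-known results on lifted covers are negative: exponential trees persist on a constructed family [15] and, with simple lifted covers, on Chvátal's random instances [16]. Kaparis and Letchford [17] compare lifted covers with exact knapsack separation by computation. To the author's knowledge, no earlier result determines the fraction of the gap that lifted or merged covers close on a random KP.

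Theorems 3.1, 3.2, and 4.1 prove the following for the random KP, w.h.p. and for every fixed $\varepsilon>0$.

| Class | All members together close $o(1)$ | One member closes $1-\varepsilon$ |
|---|---|---|
| $k$-merged covers | $k\le(2-\varepsilon)\log_2\ln n$ | $k\le(2+\varepsilon)\log_2\ln n$ |
| Sequentially lifted covers | $o(\ln n/\ln\ln n)$ rounds | at most $9\ln n/\ln\ln n$ rounds |

Thus, on these instances, classical sequential lifting asymptotically gives the bound of the entire knapsack polytope. No scheme with a bounded number of rounds achieves a constant fraction of that improvement. The strong lifted inequality starts from items that no good solution would change. Lifting them in a suitable order carries out integer arithmetic, and this forces prescribed coefficients on the items that matter.

Several tools come from earlier work. The analysis through reduced costs and a core follows [9–11]. Lemma 2.2 is a Fourier argument in the spirit of [13, 18]. The residue argument in Theorem 3.2 is the subadditivity behind Gomory's cuts [19]. Lifting in both directions is known to create very large coefficients, which Chen and Dai [20] use in a hardness proof.

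Section 2 develops the probabilistic tools. Section 3 constructs the strong inequalities, and Section 4 proves the matching limitations. Section 5 concludes.

## 2. Random Knapsack Problems

This section describes the items with small reduced costs and bounds the gap from above. Throughout the paper,

$$\ell=\ln n,\qquad\Gamma=3\ell^2/\pi^2,\qquad W=e^{\ell/\ln\ell}.$$

Observe that $W=n^{o(1)}$ and that $W$ exceeds every fixed power of $\ell$. All estimates assume that $n$ is large.

### 2.1. *Reduced Costs and the Core*

Pack the items in decreasing order of $\rho_j=\gamma_j/a_j$, and stop at the first item that does not fit, the *break item*. Let $\lambda$ be its ratio and let $x^G$ be the resulting binary solution. Call $j$ *packed* if $x^G_j=1$ and *unpacked* otherwise. Define $s(x)=b-a^Tx$, $\beta=s(x^G)$, and

$$h=\min\{1,1/\lambda\},\qquad w_j=2nh|\gamma_j-\lambda a_j|,\qquad\mu=2nh(\lambda+\theta).$$

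The *loss* of $x\in P^{LR}$ is

$$2nh\,(z^{LR*}-c^Tx)=\sum_jw_j|x_j-x^G_j|+\mu s(x).\tag{2}$$

Flipping item $j$ changes the total weight by $v_j$, where $v_j=-a_j$ if $j$ is packed and $v_j=a_j$ otherwise. The *core* consists of the items with $w_j\le W$. Rank them by increasing $w_j$, with the break item at rank 0.

Define $\lambda_0$ by $\mathbb E[a_1\mathbf 1(\rho_1>\lambda_0)]=\delta/2$. In the *reference model*, $\lambda=\lambda_0+o(1)$ is a given number. The weight of the break item and $\beta$ are independent and uniform on $[0,h]$. The other $n-1$ items are drawn independently as before, and the capacity is $a^Tx^G+\beta$. Let $R_0=[1/2,1]\times[0,\min\{1,\lambda_0\}/4]$, a set of pairs $(a_j,\gamma_j)$.

**Lemma 2.1** *W.h.p., $\lambda=\lambda_0+o(1)$. Suppose an event is determined by $\beta$ and the items outside $R_0$. If it has probability $o(1)$ in the reference model for every sequence $\lambda\to\lambda_0$, then it has probability $o(1)$ in the random KP.*

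*Proof.* The sum $\sum_ja_j(\delta-\mathbf 1(\rho_j>t))$ has variance $O(n)$. Its mean vanishes at $t=\lambda_0$ and has derivative $\Theta(n)$ there. By Chebyshev's inequality, $|\lambda-\lambda_0|\le K/\sqrt n$ with probability $1-O(K^{-2})$.

Item 1 is the break item exactly when $\beta_1=b-\sum_{\rho_j>\rho_1}a_j$ lies in $[0,a_1)$. The pair $(\rho_1,a_1)$ has density at most one. Let $\rho_1$ lie in the above window. Condition on the set of items in $R_0$ and on the data of all other items. Except with probability $e^{-\Omega(n)}$, there are $\Omega(n)$ items in $R_0$. They are unpacked, so $\beta_1$ is a constant plus $\delta$ times a sum of $\Omega(n)$ independent uniform variables. Its density is therefore $O(n^{-1/2})$.

Now sum over the $n$ choices of the break item and integrate over the window. The event has probability at most $O(K)$ times its largest reference probability, plus $O(K^{-2})+o(1)$. Let $n\to\infty$ and then $K\to\infty$. □

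Statements about the core and $\beta$ are therefore proved in the reference model. There, the pair $(a_j,\gamma_j-\lambda a_j)$ has density one on its support. The part of the support that defines the core differs from $[0,h]\times[-W/(2nh),W/(2nh)]$ by area $O(W^2/n^2)$. Hence, up to $o(1)$ in total variation, the core items other than the break item have a simple law: *the $w_j$ form a Poisson process of rate one on $[0,W]$, and the $v_j$ are independent of it, mutually independent, and uniform on $[-h,h]$.*

In particular, the following hold w.h.p. The core has at most $2W$ items. Their weights are at least $W^{-2}$ and differ pairwise by at least $W^{-3}$. The item of rank $i$ has $w_j=i+o(\ell)$, uniformly for $i=O(\ell)$.

### 2.2. *Subset Sums and the Size of the Gap*

Let $H=\lceil C_0\ell\rceil$ for a large constant $C_0$. For a constant $K\ge0$, let $J_K$ consist of the $H$ items that follow rank $\lceil K\ell\rceil$. There is a constant $c_0>0$, independent of $C_0$, such that w.h.p. $J=J_K$ satisfies

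$$\sum_{j\in J}(1-\cos ta_j)\ge c_0H\min\{1,t^2\}\quad\text{for }|t|\le n^8,\qquad|v(J)|\le\ell^{2/3},\qquad\min_{j\in J}a_j\ge\ell^{-2}.\tag{3}$$

The last two bounds are immediate. For $|t|\le1$, the first follows from $\sum_Ja_j^2=\Omega(H)$. For $|t|\ge1$, each term has mean bounded away from zero, and the sum is $H$-Lipschitz in $t$. Hoeffding's inequality on a grid of $O(n^8)$ points then suffices when $C_0$ is large. Assume also that $c_0C_0\ge10$.

**Lemma 2.2** *Fix $\tau\in(0,1/3]$ and let $J$ satisfy (3). Let $U_1,U_2\subseteq[-10,10]$ be unions of at most $n^2$ intervals, each union having measure at least $n^{-4\tau}$. Let $u\in[\tau,1-\tau]^J$, and let $\phi(x)=\sum_Jp_j|x_j-x^0_j|$ with $p\ge0$ and $x^0$ binary. Then some $x\in\{0,1\}^J$ satisfies*

$$\sum_{j\in J}a_j(x_j-u_j)\in U_1+U_2\qquad\text{and}\qquad\phi(x)\le2\phi(u).$$

*Proof.* Let $f$ be the convolution of the uniform densities on $U_1$ and $U_2$. The Cauchy–Schwarz inequality and Plancherel's identity give $\int|\hat f|\le2\pi n^{4\tau}$. The bound on the number of intervals gives $|\hat f(t)|\le4n^7/t^2$.

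Let the $x_j$ be independent Bernoulli variables with means $u_j$. The variable $X=\sum_Ja_j(x_j-u_j)$ has variance $V=\Theta(H)$. Its characteristic function $\chi$ satisfies

$$|\chi(t)|\le\exp\Big(-\frac\tau2\sum_{j\in J}(1-\cos ta_j)\Big).$$

Consider $\mathbb Ef(X)=\frac1{2\pi}\int\hat f\chi$. The range $|t|>n^8$ contributes $O(1/n)$. The range $1\le|t|\le n^8$ contributes $O(n^{4\tau}n^{-5\tau})$.

For $|t|\le1$, substitute $t=t'/\sqrt V$. Since $f$ is supported in $[-20,20]$, the factor $\hat f$ tends to 1. Since the summands of $X$ are bounded, $\chi$ tends to $e^{-t'^2/2}$. Property (3) supplies a Gaussian majorant. Thus, uniformly in all the data,

$$\mathbb Ef(X)=(1+o(1))/\sqrt{2\pi V}.$$

The same estimate holds conditionally on the value of any one $x_j$, because this only removes one summand and shifts $X$ by at most one. Reweight the distribution of $x$ by $f(X)$. Every probability $\Pr(x_j=0)$ and $\Pr(x_j=1)$ changes by a factor $1+o(1)$, so the new mean of $\phi$ is at most $2\phi(u)$. Every point in the new support has $X\in U_1+U_2$. □

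By (3), adding the same amount $O(\ell^{-1/3})$ to every $u_j$ moves $\sum_Ja_ju_j$ by any desired amount $O(\ell^{2/3})$. For example, start from $u_j=1/2$, adjust the weight to that of $x^G$ on $J$, and take $\tau=1/3$. Lemma 2.2 shows that

$$\text{every interval of length }1/n\text{ in }[-5,5]\text{ contains }v(T)\text{ for some }T\subseteq J.\tag{4}$$

**Lemma 2.3** *For fixed $\nu>0$, w.h.p. at most $n^{\nu+o(1)}$ subsets $S$ of the core have $w(S)\le\nu^2\Gamma+1$.*

*Proof.* Put $\zeta=\pi^2/(6\nu\ell)$, so that $\zeta\nu^2\Gamma=\nu\ell/2$. The logarithm of the number of subsets is at most

$$\zeta(\nu^2\Gamma+1)+\sum_{j\text{ in the core}}\ln(1+e^{-\zeta w_j}).\tag{5}$$

Apart from the break item, the sum has mean at most $\int_0^\infty\ln(1+e^{-\zeta w})\,dw=\pi^2/(12\zeta)=\nu\ell/2$. Its variance is $O(\ell)$. □

The next proof uses another consequence of the Cauchy–Schwarz inequality. If $T$ intervals have length $d$, and at most $X$ ordered pairs of them intersect (equal pairs included), then

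$$\text{their union has measure at least }T^2d/X.\tag{6}$$

**Lemma 2.4** *W.h.p., some point of $P_{KP}$ has loss at most $(1+o(1))\Gamma$.*

*Proof.* Fix $\nu>1$ and let $\zeta$ be as above. Form a random set by taking each rank $i$ with $1\le i\le K\ell$ independently with probability $1/(1+e^{\zeta i})$. The sum of the chosen ranks has mean at most $(1+o(1))\pi^2/(12\zeta^2)=(1+o(1))\nu^2\Gamma$ and variance $O(\ell^3)$. The negative logarithm of the probability of the chosen set $S$ is

$$\zeta\sum_{i\in S}i+\sum_{i\le K\ell}\ln(1+e^{-\zeta i}).$$

It is concentrated around $\nu_K\ell$, where $\nu_K\to\nu$ as $K\to\infty$. Fix $K$ with $\nu_K>1$. Then there is a family $\mathcal F$ of $n$ such sets, chosen independently of $v$, each with $w(S)\le(1+o(1))\nu^2\Gamma$.

Attach the interval $v(S)+[1/n,2/n]$ to each $S\in\mathcal F$. The expected number of intersecting pairs is $O(n)$, so w.h.p. there are at most $n\ell$. W.h.p., at least half of the sets have $|v(S)|\le\ell^{2/3}$. By (6), the intervals cover a set $U$ of measure at least $\ell^{-2}$ inside some $[z,z+1]$ with $z=O(\ell^{2/3})$.

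Fix a small $\tau>0$. On $J_K$, choose $u$ with $\tau\le|u_j-x^G_j|\le3\tau$ and $\sum_{J_K}a_j(u_j-x_j^G)=-z$. For $\phi(x)=\sum_{J_K}w_j|x_j-x^G_j|$, one has $\phi(u)=O(\tau\ell^2)$.

Cover $[0,h]$ by cells of length $1/n$. Call a cell *bad* if it contains a value $\beta$ for which no $S\in\mathcal F$ and no $T\subseteq J_K$ with $w(T)\le2\phi(u)$ give $\beta-v(S)-v(T)\in[0,3/n]$. Let $B$ be the union of the bad cells. If $B$ had measure at least $1/\ell$, Lemma 2.2 with $U_1=B$ and $U_2=z-U$ would give such a $T$ with $v(T)\in B-U$. Together with the corresponding $S$, this $T$ would serve an entire bad cell, a contradiction.

Since $\beta$ is independent and uniform, w.h.p. it is not in $B$. The loss is then at most $(1+o(1))\nu^2\Gamma+O(\tau\ell^2)$. Let $\tau\to0$ and then $\nu\to1$. □

Consequently, a cut closes a fraction at least $\nu^2-o(1)$ of the gap if it forces a loss of $(1-o(1))\nu^2\Gamma$ on $P^{LR}$.

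## 3. Cover Inequalities that Close the Gap

Both constructions in this section imitate the right-hand side of (2). Merging does so directly. Sequential lifting leaves no choice of coefficients, so the imitation must come from the cover and the lifting order.

### 3.1. *Repeated Merging*

**Theorem 3.1** *Fix $\varepsilon>0$. W.h.p., the random KP has a $k$-merged knapsack cover inequality with $k\le(2+\varepsilon)\log_2\ln n$ that closes a fraction at least $1-\varepsilon$ of the gap.*

*Proof.* Fix $\nu<1$ with $\nu^2>1-\varepsilon$. Choose a small $\eta>0$ and then a large multiple $K$ of $\eta$. Form a grid from $0,\eta,2\eta,\dots,K$ and the numbers $t_0=K$, $t_{i+1}=t_i^{2-\eta}$. Let $[t]$ denote $t$ rounded down to the grid. Put $z_j=w_j/a_j$ and $p_j=\ell[z_j/\ell]a_j\le w_j$, and consider

$$\sum_jp_j|x_j-x^G_j|+\mu s(x)\ge\nu^2\Gamma.\tag{7}$$

By (2), this inequality forces a loss of $\nu^2\Gamma$.

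To prove validity, first take an item outside the core with $p_j\le\ell^2$. It has $z_j>W$ and $a_j\le\ell^2z_j^{-1/(2-\eta)}$, so it lies outside $R_0$. The pair $(\rho_j,a_j)$ has density at most $a_j$. In the reference model, the expected number of these items is

$$O\Big(\int_W^\infty\ell^4z^{-2/(2-\eta)}\,dz\Big)=o(1).$$

Since $\Gamma<\ell^2$, a feasible point that violates (7) flips only core items.

Next apply (5) with $p$ in place of $w$. Apart from the break item, the sum in (5) has mean at most

$$\ell\int_0^h\int_0^\infty\ln\big(1+e^{-\zeta\ell a[t]}\big)\frac ah\,dt\,da\le\ell\Big(\frac\nu2+O(\eta)+O\Big(\sum_it_i^{-\eta}\Big)\Big).$$

Here $[t]\ge t-\eta$ for $t\le K$, and the range $[t_i,t_{i+1})$ contributes $O(t_{i+1}/t_i^2)$. The variance is $O(\ell)$. By the choice of $\eta$ and $K$, w.h.p. at most $n^{\nu'}$ core subsets have $p(S)<\nu^2\Gamma$, for some constant $\nu'<1$. Such a subset gives a violation only if $0\le\beta-v(S)\le\Gamma/\mu$, which has probability $O(\ell^2/n)$. Thus, (7) is valid w.h.p.

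When (7) is written as a $\le$ inequality, the coefficient of $x_j$ is $(\mu\pm\ell[z_j/\ell])a_j\ge0$. W.h.p., every $z_j\le n^4$. Hence, at most $2\ln\ell/\ln(2-\eta)+O(1)$ different multipliers occur. Take $M=N$ and any minimal cover $C$, and scale the right-hand side to $|C|-1$. This gives the form (1). □

Lemma 2.4 and the validity of (7) for every $\nu<1$ also show that, w.h.p.,

$$2nh\,(z^{LR*}-z^{KP*})=(1+o(1))\Gamma.\tag{8}$$

### 3.2. *Sequential Lifting*

Fix $\eta\in(0,1/4)$ and set

$$\nu=1-2\eta,\qquad D=\lceil W\rceil^2,\qquad Q=2D,\qquad\kappa=\frac D{\nu^2\Gamma},\qquad m=\lfloor\sqrt\ell\rfloor.$$

Let $\Lambda=Qm^{L+1}$, where $L$ is the largest integer for which $\Lambda\le n^{1-\eta}$. For an integer $\alpha$, let $\operatorname{res}(\alpha)\in\{0,\dots,Q-1\}$ be the residue of $-\alpha$ modulo $Q$.

The construction uses *auxiliary items* from outside the core. Among them are $L$ packed items called *anchors* and one unpacked item called the *offset*. Let $\hat x$ be $x^G$ with these items flipped, and put $y_j=|x_j-\hat x_j|$. In this subsection, $v_j$ is the weight change caused by flipping $j$ from $\hat x$. A set $S$ stands for the binary point with $y_j=1$ exactly on $S$.

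The target inequality is

$$\sum_j\alpha_jy_j\le-Q.\tag{9}$$

Define the *price* of $j$ as $p_j=\Lambda v_j-\alpha_j$, and let $D'=Q+\Lambda s(\hat x)$. Every point satisfies

$$\sum_jp_jy_j+\Lambda s(x)+\Big(Q+\sum_j\alpha_jy_j\Big)=D'.\tag{10}$$

Therefore, (9) is equivalent to $\sum_jp_jy_j+\Lambda s(x)\ge D'$.

For each core item $j$, let $\alpha_j$ be the largest even integer not exceeding $\Lambda v_j-\min\{\kappa w_j,D/2\}$. The following quantities also depend on $j$.

- Let $\sigma$ be the sign of $v_j$.
- Let $f$ be the one of $-\alpha_j/2$ and $-\alpha_j/2-D$ for which $r=\operatorname{res}(f)$ lies in $[D/2,3D/2)$.
- Let $A=-\sigma(f+r)$. This is a positive multiple of $Q$, and $A=\Lambda|v_j|/2+O(Q)$.
- Let $A_k$ be $A$ rounded down to a multiple of $Qm^k$. Then $A_0=A$, $A_{L+1}=0$, and $A_k-A_{k+1}=d_kQm^k$ with $0\le d_k<m$. A nonzero $A_k$ is at least $A/2$.

**Table 1.** Auxiliary items. The last three rows are repeated for every core item.

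| Name | Number | Coefficient | Nominal price |
|---|---|---|---|
| unit | $Q$ | $-1$ | $1/2$ |
| switch | 1 | $-(Q-1)$ | $(Q-1)/2$ |
| spare | 1 | $-Q$ | $0$ |
| digit of level $k$, $0\le k\le L$ | $m$ per level | $-Qm^k$ | $D/(8m)$ |
| anchor of level $k$, $1\le k\le L$ | 1 per level | $Qm^k$ | $0$ |
| half | 2 | $f$ | $D/8$ |
| forward link of level $k$, if $A_k>0$ | 1 per level | $\sigma A_k$ | $r/2-D/8$ |
| backward link of level $k$, if $A_k>0$ | 1 per level | $-\sigma A_k$ | $D-r/2$ |

Each row prescribes a *nominal* value of $\Lambda v_j$, namely the coefficient plus the nominal price. The nominal weight of the offset is the one that makes $\Lambda s(\hat x)=1/4-D$ when the anchors have their nominal weights. For core items, nominal and actual values coincide. All nominal data depend only on $\lambda$, $\beta$, and the core.

**Algorithm 1: Construction of the lifted cover inequality**

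1. For each auxiliary role, select a different item outside the core whose weight is within $n^{-1+\eta/2}$ of the nominal weight. Use packed items for the anchors and for the rows of Table 1 with negative coefficients. Use unpacked items for the other rows and for the offset.
2. Let $C$ be the set of units. Fix $y_j=1$ for the switch and $y_j=0$ for every other $j\notin C$.
3. Lift the switch, then the spare, then the digits of level 0.
4. For $k=1,\dots,L$, lift the anchor of level $k$ and then the digits of level $k$.
5. For $k=L,\dots,0$, lift all links of level $k$ with positive coefficients and then all those with negative coefficients.
6. Lift all halves in two rounds, and then all core items in two rounds.
7. Lift the offset, then the remaining packed items, then the remaining unpacked items.

**Theorem 3.2** *Fix $\varepsilon>0$. For sufficiently small $\eta$, w.h.p. Algorithm 1 returns a sequentially lifted cover inequality of the random KP that closes a fraction at least $1-\varepsilon$ of the gap. It has at most $9\ln n/\ln\ln n$ rounds and is computed with polynomially many arithmetic operations.*

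*Proof.* **The auxiliary items exist.** W.h.p., the requested packed items have nominal weights in $[0,2h/3]$, and the requested unpacked items have nominal weights in $[W^{-3},1]$. An item in the first range with $\gamma_j\ge3/4$ is packed and outside the core. An item in the second range with $\gamma_j\le\lambda_0a_j/2$ is unpacked and outside the core. By Chernoff's bound, w.h.p. every window of length $n^{-1+\eta/2}$ in either range contains at least $n^{\eta/4}$ such items.

Only $n^{o(1)}$ auxiliary items are needed. Their errors in $\Lambda v_j$ add up to at most $n^{-\eta/2+o(1)}=o(1)$. In particular, $D'=D+1/4+o(1)$.

**The target inequality is valid on the core and the auxiliary items.** Give the offset the provisional real coefficient $\Lambda v_j$, so that its price is zero. Suppose a feasible set $S$ of core and auxiliary items violates (9). By (10), its nominal price satisfies

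$$p(S)+(Q+\alpha(S))\le D+\tfrac14+o(1),\qquad Q+\alpha(S)>0.\tag{11}$$

Thus, $S$ has nominal price at most $D+1$, and the nominal value of $\Lambda v(S)$ lies in $[-Q-1,0]$. Call a set with these two properties *critical*.

Call a set $S$ without the offset *safe* if its nominal price is at least $\operatorname{res}(\alpha(S))/2$. A safe set cannot satisfy (11). Indeed, $i=Q+\alpha(S)$ would be a positive integer. If $i\le Q$, then $p(S)+i\ge(Q-i)/2+i\ge D+1/2$, and the case $i>Q$ is immediate. It is therefore enough to prove that w.h.p. every critical set is safe.

Since $\operatorname{res}$ is subadditive, a disjoint union of safe sets is safe. Every single item of Table 1 other than a half is safe. For a core item $j$, the following groups, formed with its own halves and links, are also safe.

| Group | Residue | Price at least |
|---|---|---|
| $j$ and both halves | $0$ | $0$ |
| a half and a forward link | $r$ | $r/2$ |
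| $j$, a half, and a backward link | $Q-r$ | $D-r/2$ |
| $j$ and two backward links | at most $2(Q-r)$ | $2D-r$ |

Let $e_j$ be $2\cdot\mathbf 1(j\in S)$ minus the number of halves of $j$ in $S$. Call $S$ *balanced at $j$* if it contains at least $e_j$ backward links of $j$ and at least $-e_j$ forward links of $j$. If $S$ avoids the offset and is balanced at every $j$, then it splits into safe groups.

Every other set is unlikely to be critical. To see this, condition on all $w_j$ and on the signs of all $v_j$ in the core. Describe a set by the names of its members, recording only the number of units. A set of nominal price at most $D+1$ contains:

- at most $8m$ digits;
- at most eight halves and links;
- at most two core items with $\kappa w_j>D/2$;
- other core items whose total $w$ is at most $\nu^2\Gamma+1$.

The anchors give $2^L=n^{o(1)}$ choices, and the digits give $e^{O(m\ln\ell)}=n^{o(1)}$ choices. By Lemma 2.3, there are at most $n^{\nu+o(1)}$ descriptions. This list does not depend on the weights or on $\beta$.

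Fix a description. If it contains the offset, then its nominal weight is $-\beta$ plus a quantity independent of $\beta$. It is critical with probability $O(Q/\Lambda)$.

Otherwise, suppose it is unbalanced at $j$, and condition on all core weights except $a_j$. Up to a sign and an error $O(Q)$, the item $j$ and its halves and links contribute to $\Lambda v(S)$ the amount

$$\Phi(A)=|e_j|A+\sum_{k\in I}A_k-A_{k^*}.$$

Here $e_j\ne0$, $I$ is a fixed set of levels, and the last term can be present only if $|e_j|=2$. Without that term, $\Phi(A')-\Phi(A)\ge A'-A$ whenever $A'>A$. With it, divide the values of $A$ into three classes according to $\lfloor A/(Qm^{k^*})\rfloor$ modulo 3. Within a class, $A'_{k^*}-A_{k^*}\le\frac32(A'-A)$, so $\Phi(A')-\Phi(A)\ge(A'-A)/2$.

In both cases, only $O(1)$ multiples $A$ of $Q$ can make the set critical. Each value of $A$ has probability $O(Q/\Lambda)$. The union bound over all descriptions is $n^{\nu+o(1)}Q/\Lambda=n^{-\eta+o(1)}$. This proves validity.

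**Steps 2–6 produce the prescribed coefficients.** By (10), a set with $\alpha(S)=-Q$ and nominal price at most $D$ is feasible and tight. The switch alone is infeasible, while the switch with any one unit is feasible. Hence, $C$ is a minimal cover on the initial face. There, (9) reads $\sum_Cy_j\ge1$, which is the cover inequality.

Because (9) is valid, lifting gives an item its prescribed coefficient whenever some feasible tight set changes that item and keeps all later items at their fixed values. The following table supplies such a set for every item, so the claim follows by induction.

| Lifted item | Feasible tight set |
|---|---|
| switch | all $Q$ units, without the switch |
| spare, or digit of level 0 | the item alone |
| anchor of level $k$ | the anchor, $m$ digits of level $k-1$, the spare |
| digit of level $k\ge1$ | the digit, the anchor of level $k$, the spare |
| link with coefficient $A_k$ | the link, the link with coefficient $-A_{k+1}$ (if any), $d_k$ digits of level $k$, the spare |
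| link with coefficient $-A_k$ | both links of level $k$, the spare |
| half | the half, the forward link of level 0, $Q-r$ units |
| core item $j$ | $j$, both halves, and the spare if $\alpha_j+2f=0$ |

Every row has coefficient sum $-Q$. A forward and a backward link together cost $7D/8$, and $m$ digits cost $D/8$. The row for a half costs exactly $D$, and the last row costs at most $3D/4+2$. Thus, every row costs at most $D$.

The offset is lifted next. Its provisional coefficient is valid, so its exact coefficient is at least as large and its price is at most zero.

**The remaining items receive small prices.** By (4) with $J=J_0$, every remaining lifting problem is feasible. Let $p$ now denote the actual prices of the final inequality, and put $B=HD+1$. The prices on $J$ lie in $[0,D]$.

By (4), any set $T$ disjoint from $J$ with $|v(T)|\le2$ can be completed within $J$ to a feasible set with slack at most $1/n$. Validity of the final inequality then gives $p(T)\ge-B$.

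An arbitrary set $T$ can be partitioned into at most $|v(T)|+1$ parts, each with $|v|\le2$. To do so, merge parts of opposite signs until only one sign remains, and then group the parts greedily. Consequently, $p(T)\ge-(|v(T)|+1)B$ whenever $T\cap J=\emptyset$.

Let $j$ be a remaining item. Its lifting provides a feasible tight set $S\ni j$, with some slack $s\ge0$. The set $T=S\setminus(J\cup\{j\})$ has $|v(T)|\le H+s+2$. Since $\Lambda\ge B$,

$$-B\le p_j\le D'-\Lambda s+(H+s+3)B\le D'+(H+3)B=O(\ell^2D).$$

In particular, $p_j\le\kappa W<\kappa w_j$.

**The inequality closes the gap.** Core items have $p_j\le\kappa w_j+2$. The anchors and the offset together contribute at most $o(1)$ to $\sum_jp_jy_j$. Every other item has $p_j\le\kappa w_j$, and $\Lambda\le\kappa\mu$. Hence, a point of $P^{LR}$ that satisfies (9) has loss at least

$$(D-4W)/\kappa=(1-o(1))\nu^2\Gamma.$$

By Lemma 2.4, it suffices to take $\eta$ with $(1-2\eta)^2>1-\varepsilon$.

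There are at most $4L+10$ rounds, and $L\le(2+o(1))\ell/\ln\ell$. All coefficients are integers of absolute value at most $n$. Each lifting problem is therefore solved in polynomial time by dynamic programming over coefficient sums, as in [21]. □

The following example shows the first rounds of Algorithm 1, with $Q=4$ and $m=2$.

**Example 3.1** *Consider the constraint*

$$4(x_1+x_2+x_3+x_4)+12x_5+32x_6+31x_7+31x_8+64x_9\le108.$$

*Fix $x_5=x_9=0$ and $x_6=x_7=x_8=1$.*

The units $C=\{1,2,3,4\}$ form a minimal cover for the remaining capacity 14. Up lifting the switch $x_5$ gives the coefficient 3. Down lifting the spare $x_6$ and the digits $x_7,x_8$ gives 4 each. Up lifting the anchor $x_9$ gives the sum of the two digits. The result is

$$x_1+x_2+x_3+x_4+3x_5+4x_6+4x_7+4x_8+8x_9\le15.$$

Each further pair of rounds in Step 4 multiplies the largest coefficient by $m$.

## 4. Cover Inequalities that Leave the Gap Open

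This section proves that the number of merging coefficients in Theorem 3.1 is asymptotically optimal. It also proves that the number of rounds in Theorem 3.2 has the optimal order.

**Theorem 4.1** *Fix $\varepsilon>0$ and a function $R(n)=o(\ln n/\ln\ln n)$. W.h.p., the following inequalities together close a fraction $o(1)$ of the gap of the random KP:*

*(a) all $k$-merged knapsack cover inequalities with $k\le(2-\varepsilon)\log_2\ln n$;*

*(b) all sequentially lifted cover inequalities with at most $R(n)$ rounds;*

*(c) all valid inequalities $\sum_{j\in C}x_j+\sum_{j\notin C}\alpha_jx_j\le|C|-1$ in which $C$ is a minimal cover of the KP.*

Class (c) contains every up lifting of a minimal cover, whether it is exact, approximate, simultaneous, or sequence independent [22]. The proof exhibits one point of small loss that satisfies all three classes.

### 4.1. *A Fractional Point*

Put $P=\ell^3$, $Z_0=P$, and $Z_{i+1}=P^4Z_i^2$. A *level* is now an index $i\ge0$ with $Z_{i+1}\le W$. Since $P^4Z_i=P^{5\cdot2^i}$, there are $(1-o(1))\log_2\ell$ levels. Let $g_i=1/(PZ_i)$.

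The number of packed items with $a_j\in[g_i,2g_i]$ and $w_j\le P/g_i$ is Poisson with mean $P/(2h)$. These items lie in the core. The same holds for unpacked items. On each of the two sides, take these items in order of rank and form 100 disjoint *groups* of size $\lceil\log_2n\rceil$.

Let $\Sigma(E)$ denote the set of subset sums of the weights in $E$. In a group $E$ of level $i$, the expected number of ordered pairs of subsets whose sums differ by at most $1/(10n)$ is $O(n/g_i)$. There are $O(\ln\ell)$ groups. Markov's inequality and (6) show that, w.h.p., every group satisfies

$$\operatorname{meas}\big(\Sigma(E)+[0,1/(10n)]\big)\ge g_i/(10\ell)=n^{-o(1)}.\tag{12}$$

Fix $\tau\in(0,1/4)$ and let $J=J_0$. By (3), the groups avoid $J$. Define $\bar x\in P^{LR}$ by the following conditions:

- $|\bar x_j-x^G_j|=g_i/P^2$ on the groups of level $i$;
- $\tau\le|\bar x_j-x^G_j|\le3\tau$ on $J$, adjusted so that $s(\bar x)=1/n$;
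- $\bar x_j=x^G_j$ elsewhere.

The loss of $\bar x$ is $O(\tau\ell^2)$, with a constant independent of $\tau$. By (8), and because $\tau$ is arbitrary, it suffices to show that w.h.p. $\bar x$ satisfies classes (a)–(c).

Suppose that $\bar x$ violates a valid inequality $\alpha^Tx\le\alpha_0$. Let $x^L$ maximize $\alpha^Tx$ over $P^{LR}$, and let $\Lambda\ge0$ be an optimal dual multiplier of the knapsack constraint. In this section, put

$$D=\alpha^Tx^L-\alpha_0>0,\qquad p_j=|\alpha_j-\Lambda a_j|,\qquad x^0_j=\mathbf 1(\alpha_j>\Lambda a_j),$$

and let $\phi(x)=\sum_jp_j|x_j-x^0_j|$. The inequality is equivalent to

$$\phi(x)+\Lambda s(x)\ge D.\tag{13}$$

If $\Lambda=0$, then $x^0\le x^L$ is feasible and violates (13). Hence, $\Lambda>0$ and $\phi(x^L)=s(x^L)=0$. Put $\omega=D/\Lambda$ and $\omega'=\min\{\omega,1\}$. The violation at $\bar x$ gives

$$\omega>1/n,\qquad p(J)<D/\tau,\qquad p_j<DP^2/g_i\ \text{ on the groups of level }i.\tag{14}$$

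Call a set $E\subseteq N\setminus J$ a *filler* if $a(E)\le1$, $p(E)\le D/20$, and $\Sigma(E)+[0,\omega'/10]$ has measure at least $n^{-\tau/3}$.

**Lemma 4.2** *There are no two disjoint fillers. In particular, $\omega<10n^{-\tau/3}$.*

*Proof.* The point $0.9x^L+0.1\bar x$ has $\phi<D/10$, and its coordinates on $J$ lie in $[\tau/10,1-\tau/10]$. Minimize $\phi$ over the coordinates outside $J$ while keeping their total weight fixed. An optimal vertex has at most one fractional coordinate, and setting it to $x^0_j$ does not increase $\phi$. The resulting point $u$ is binary outside $J$, with $\phi(u)<D/10$ and $|s(u)|\le2$.

Suppose $E_1,E_2$ are disjoint fillers, and let

$$V_i=\Sigma(E_i)-\sum_{j\in E_i}a_ju_j+[0,\omega'/10].$$

Each $V_i$ consists of $O(n)$ intervals. Apply Lemma 2.2 with $\tau/10$ in place of $\tau$, with $U_1=s(u)-V_1$, and with $U_2=-V_2$. It gives binary values on $J$, $E_1$, and $E_2$ that turn $u$ into a binary point $x$ with $0\le s(x)\le\omega/5$ and $\phi(x)\le2\phi(u)+D/10$. This feasible point violates (13), a contradiction.

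The last claim follows by taking $E_1=E_2=\emptyset$. □

### 4.2. *Proof of Theorem 4.1*

The arguments below are deterministic once the stated high probability events hold. They therefore apply to all inequalities at once.

**Class (a).** By (14) and Lemma 4.2, every item in a group satisfies $|\alpha_j/\Lambda-a_j|\le\omega W=n^{-\Omega(1)}$. Core weights are at least $W^{-2}$ and at least $W^{-3}$ apart. Hence, no group item has coefficient 0, and at most one has coefficient 1. All others have a coefficient of the form $\alpha^{(t)}a_j$.

Fix a level $i$ and a side. Call a group item *reversed* if $x^0_j\ne x^G_j$. Since $\phi(\bar x)<D$, the reversed items have total price less than $2D$. Among the 100 groups, at most 80 have reversed items of total price above $D/40$. Choose two of the others that contain no item with coefficient 1.

If every item that is not reversed in these two groups had $p_j\le2D/P$, then both groups would be fillers by (12). Therefore, some item $j$ that is not reversed has $p_j>2D/P$. Its merging coefficient satisfies $p_j=|\alpha^{(t)}-\Lambda|a_j$. Since $g_i\le a_j\le2g_i$, (14) gives

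$$DZ_i<|\alpha^{(t)}-\Lambda|<DP^2/g_i^2=DZ_{i+1}.$$

Moreover, $\alpha^{(t)}-\Lambda$ is positive on the packed side and negative on the unpacked side. Different levels and sides thus require different merging coefficients. Consequently, $k\ge(2-o(1))\log_2\ell$, which excludes class (a).

**Class (c).** The incidence vectors of the sets $C\setminus\{j\}$ are feasible and tight. Each variable in $C$ takes both binary values among them, so $p_j\le D$ on $C$. All weights in $C$ then lie within $\omega=o(1)$ of $1/\Lambda$. However, $|C|>b=\Omega(n)$, and w.h.p. every interval of length $o(1)$ contains only $o(n)$ weights. This excludes class (c).

**Class (b).** As above, the tight points of the initial face give $|1-\Lambda a_j|\le D$ for $j\in C$. In particular, $1\le\Lambda(1+\omega)$, so $\Lambda\ge1/2$.

Suppose $D<1$. Then $\Lambda<n$. Since the coefficients are integers,

$$\sum_{j\in J}(1-\cos2\pi\Lambda a_j)\le2\pi p(J)<2\pi/\tau,$$

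which contradicts (3). Hence, $D\ge1$, and every item of $C$ has weight at most $(1+D)/\Lambda\le2\omega$.

Let $t_k$ be the largest weight in $C$ and the first $k$ rounds. Then $t_0\le2\omega$, and the last $t_k$ is at least $1/2$. Suppose $t_k>t_{k-1}$ and $t_k\ge2\omega$. The lifting of the heaviest item of round $k$ provides a tight point. Compare it with a tight point of the initial face. By (13), both points have slack in $[0,\omega]$, and the items on which they differ have total price at most $2D$.

All changes in round $k$ have the same direction. They must be compensated by items of $C$ and of earlier rounds, whose total weight is at least $t_k-\omega\ge t_k/2$. Among these, the items with $p_j>8Da_j/t_k$ weigh at most $t_k/4$ in total. Thus, there is a set $F_k$ with

$$a(F_k)\ge t_k/4,\qquad a_j\le t_{k-1}\ \text{ and }\ p_j\le8Da_j/t_k\quad\text{for all }j\in F_k.\tag{15}$$

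Let $q=2+1/\ell$, and consider the scales $s_i=\omega q^i\le1$ for $i\ge0$. Call a scale *good* if $Pt_{k-1}\le s_i\le t_k/P$ for some $k$. A scale that is not within a factor $P$ of any $t_k$ is good. Only $O((R(n)+1)\ln\ell)=o(\ell)$ scales are therefore not good. If $G$ is the number of good scales, then $2^G\ge n^{-o(1)}/\omega$.

Process the good scales in increasing order. At scale $s_i$, take two disjoint bundles of unused items from the corresponding $F_k$, each of total weight between $s_i$ and $(1+1/P)s_i$. A greedy choice succeeds. Indeed, single items weigh at most $s_i/P$, the bundles through this scale weigh at most $5s_i$ in total, and $a(F_k)\ge Ps_i/4$.

Let $E_1$ collect the first bundle of each good scale, and let $E_2$ collect the second. Their items weigh at most $P^{-2}$ and so avoid $J$. Both sets weigh at most one. By (15), each bundle has price at most $16D/P$, so $p(E_1)$ and $p(E_2)$ are $O(\ell D/P)\le D/20$.

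Two different unions of bundles from the same set differ in weight by at least $\omega$. If $s_i$ is the largest scale at which they differ, the difference is at least

$$s_i-(1+1/P)\frac{s_i-\omega}{q-1}\ge\omega.$$

Hence, $\Sigma(E_1)+[0,\omega/10]$ and $\Sigma(E_2)+[0,\omega/10]$ have measure at least $2^G\omega/10=n^{-o(1)}$. The sets $E_1$ and $E_2$ are disjoint fillers, contrary to Lemma 4.2. This excludes class (b). □

## 5. Conclusions and Future Research

On the random KP, one sequentially lifted cover inequality closes all but an arbitrarily small fraction of the gap. The required number of rounds has order $\ln n/\ln\ln n$. Repeated merging reaches the same bound with $(2+o(1))\log_2\ln n$ merging coefficients, and this constant is sharp. In particular, a single merging coefficient closes a vanishing fraction, whether it is computed approximately or exactly. The inequality lifting proposed in [7] succeeds when it is repeated for a slowly growing number of portions of the constraint.

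These results concern the root bound for one constraint with continuous weights, and they are asymptotic. They do not predict solution times at benchmark sizes, and they make no claim about branch and bound trees.

Three questions remain open. The first is whether lifting with respect to all rows closes the gap of random multiple knapsack problems. The second is the fraction closed with $t\ln n/\ln\ln n$ rounds for a small constant $t$. The third is whether a few additional rounds or merging coefficients already help in computation.

## References

[1] Balas E. Facets of the knapsack polytope. Math Program. 1975;8:146–164.

[2] Hammer PL, Johnson EL, Peled UN. Facets of regular 0-1 polytopes. Math Program. 1975;8:179–206.

[3] Wolsey LA. Faces for a linear inequality in 0-1 variables. Math Program. 1975;8:165–178.

[4] Padberg MW. A note on zero-one programming. Oper Res. 1975;23:833–837.

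[5] Wolsey LA. Facets and strong valid inequalities for integer programs. Oper Res. 1976;24:367–372.

[6] Gu Z, Nemhauser GL, Savelsbergh MWP. Lifted cover inequalities for 0-1 integer programs: Computation. INFORMS J Comput. 1998;10:427–437.

[7] Vitor F, Easton T. Approximate and exact merging of knapsack constraints with cover inequalities. Optimization. 2020. DOI: 10.1080/02331934.2020.1719492.

[8] Chu PC, Beasley JE. A genetic algorithm for the multidimensional knapsack problem. J Heuristics. 1998;4:63–86.

[9] Lueker GS. On the average difference between the solutions to linear and integer knapsack problems. In: Applied probability – computer science: The interface. Vol. 1. Birkhäuser; 1982. p. 489–504.

[10] Goldberg AV, Marchetti-Spaccamela A. On finding the exact solution of a zero-one knapsack problem. In: Proceedings of STOC; 1984. p. 359–368.

[11] Dyer ME, Frieze AM. Probabilistic analysis of the multidimensional knapsack problem. Math Oper Res. 1989;14:162–176.

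[12] Borst S, Dadush D, Huiberts S, Tiwari S. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.

[13] Borst S, Dadush D, Mikulincer D. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.

[14] Dey SS, Dubey Y, Molinaro M. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

[15] Gu Z, Nemhauser GL, Savelsbergh MWP. Lifted cover inequalities for 0-1 integer programs: Complexity. INFORMS J Comput. 1999;11:117–123.

[16] Hunsaker B, Tovey CA. Simple lifted cover inequalities and hard knapsack problems. Discrete Optim. 2005;2:219–228.

[17] Kaparis K, Letchford AN. Separation algorithms for 0-1 knapsack polytopes. Math Program. 2010;124:69–91.

[18] Borgs C, Chayes J, Pittel B. Phase transition and finite-size scaling for the integer partitioning problem. Random Struct Algorithms. 2001;19:247–288.

[19] Gomory RE. Some polyhedra related to combinatorial problems. Linear Algebra Appl. 1969;2:451–558.

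[20] Chen WK, Dai YH. On the complexity of sequentially lifting cover inequalities for the knapsack polytope. Sci China Math. 2021;64:211–220.

[21] Zemel E. Easily computable facets of the knapsack polytope. Math Oper Res. 1989;14:760–764.

[22] Gu Z, Nemhauser GL, Savelsbergh MWP. Sequence independent lifting in mixed integer programming. J Comb Optim. 2000;4:109–129.
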